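# Conditional Risk Scores, Distribution-Free Linear Quantile Regression in Polynomial Time, and Censored Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Z-estimator makes a risk score vanish on average over the covariates. We study how to make it small conditionally on the covariates. Suppose that a conditional $\tau$-quantile of the response is linear in $D$ covariates. We give a randomized algorithm, polynomial in the bit length of a rational sample, whose mean absolute conditional coverage error is $O(D^{3/2}/\sqrt n)$. It needs no moment, density, eigenvalue or norm condition. No least absolute deviation estimator with weights computed from the covariates alone is uniformly consistent in this sense, even for $D=2$. Given a bound $\rho$ on the parameter and a tolerance $\zeta$ on the prediction, a one-pass variant attains $O(\sqrt{D\ln(2n\rho/\zeta)/n})$, which is minimax up to the logarithm. Under independent censoring of unknown law and a follow-up condition, the first guarantee persists up to a logarithm. With observed censoring times and no follow-up condition, the second persists for a learner allowed a controlled number of abstentions.

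## 1 MOTIVATION

The linear quantile model makes a single assertion: $\theta_*^TX$ is a conditional $\tau$-quantile of a response $V$. The usual guarantees for its linear programming estimator ask for much more, namely moments of $X$, bounds on a conditional density and a well conditioned information matrix [12]. Pelckmans, De Brabanter, Suykens and De Moor [15] proposed to judge an estimator by its *risk score*, the derivative of its risk. Bounded scores need no moments of the response. Their aim was a learning machine that is distribution-free, is computed by linear programming, and accepts censored data.

Their score is an average over $X$, and a small average does not make $\hat\theta^TX$ a conditional quantile. For a continuous response, that property is measured by
$$e(\hat\theta)=E\,\big|P(V\le \hat\theta^TX\mid X)-\tau\big| .$$
We ask whether $e$ can be made small in polynomial time, with a sample size that does not depend on the distribution.

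Without the time restriction this is possible through regression depth [17, 8], but the known methods for maximizing depth take time exponential in $D$. The closest polynomial-time result we know is that of Diakonikolas, Park and Tzamos [7]. They allow arbitrary covariates, provided each response is *noiseless* with probability above one half, and they use least absolute deviations with weights obtained by putting the covariates in radial isotropic position. Computational limits in specific heteroskedastic and contamination models are studied in [5, 6]. We know of no distribution-free polynomial-time guarantee for the quantile model itself.

There are four main results.

1. Weights computed from the covariates alone cannot work (Proposition 1).
2. A polynomial number of reweighted linear programs does work, for every distribution on rational data (Theorem 1). Each observation is weighted by the reciprocal of the current uncertainty about its prediction, so the weights depend on the responses.
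3. The same weights give a one-pass method with the minimax rate, up to a logarithm involving a norm bound and a tolerance (Theorem 2).
4. The methods extend to censored responses, either under a follow-up condition (Theorem 3) or with abstentions (Theorem 4).

Several tools are borrowed. Localization by random walks is due to Bertsimas and Vempala [2]. The volume argument for exponential weights is as in [10], and log-concave density updates were used for contextual search in [14]. The weights on abstentions in Theorem 4 are modelled on the inverse-margin weights of [4].

Section 2 develops the two algorithms for convex Lipschitz losses, and Section 3 treats censoring. We write $|x|$ for the Euclidean norm, $|x|_S=(x^TSx)^{1/2}$ and $[a\pm r]=[a-r,a+r]$. For a convex function $f$ and a compact interval $J$, $\partial f(J)$ is the interval of all subgradients of $f$ at points of $J$. The letter $c$ denotes absolute constants which may change between occurrences.

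## 2 CONDITIONAL RISK SCORES

### 2.1 The Score Error

Let $Z$ be an observation containing a covariate $X\in\mathbb R^D$. Throughout, the loss $a\mapsto\ell(a;Z)$ is convex and 1-Lipschitz, and $\ell_i=\ell(\cdot\,;Z_i)$.

**Definition 1 (Conditional Risk Score)** *Let $\mathcal R(a\mid X)=E[\ell(a;Z)-\ell(0;Z)\mid X]$. The conditional risk score of $\theta$ is the interval $\partial\mathcal R(\theta^TX\mid X)$. The score error with tolerance $\zeta\ge0$ is*
$$e_\zeta(\theta)=E\,\mathrm{dist}\Big(0,\ \partial\mathcal R\big([\theta^TX\pm\zeta|X|]\ \big|\ X\big)\Big),$$
*and $e=e_0$.*

The endpoints of $\partial\mathcal R$ are the conditional expectations of those of $\partial\ell$. The main example is the quantile loss $\ell(a;Z)=(a-V)_+-\tau a$ with $0<\tau<1$. If $F$ is the conditional distribution function of $V$, then $\partial\mathcal R(a\mid X)=[F(a-)-\tau,\ F(a)-\tau]$. Thus $e(\theta)=0$ exactly when $\theta^TX$ is almost surely a conditional $\tau$-quantile.

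**Proposition 1 (Covariate Weights Fail)** *Let $D=2$, $\tau=1/2$, and fix $n$. Let $\hat\theta$ minimize $\sum_iw_i|V_i-\theta^TX_i|$, where the weights $w_i\ge0$, not all zero, depend only on $X_1,\dots,X_n$ and their law. Then there is a distribution with bounded $X$ and $V$ and with $e(0)=0$ such that $P(e(\hat\theta)\ge1/8)\ge1/4$.*

Proof: Put $\epsilon=1/(2n)$, and let $X$ be uniform on $A\cup B$, where $A=\{(1,\pm\epsilon)\}$ and $B=\{(\pm\epsilon,1)\}$. Exchanging the coordinates if necessary, the largest weight $\bar w$ is attained in $A$ with probability at least $1/2$. Let $V$ be uniform on $[-1,1]$ when $X\in A$, and let $V=0$ when $X\in B$.

At $\theta=0$, the smaller of the two directional derivatives of the objective along the first axis equals
$$-\Big|\sum_{X_i\in A}w_i\,\mathrm{sign}(V_i)\Big|+\epsilon\sum_{X_i\in B}w_i .$$
The second term is at most $\bar w/2$. When $\bar w$ is attained in $A$, the absolute value is at least $\bar w$ with conditional probability at least $1/2$, by symmetry of the signs. Then $\hat\theta\ne0$, so $\hat\theta^Tx\neq0$ for some $x\in B$. This point has mass $1/4$ and error $1/2$. ■

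This design is already in radial isotropic position. With unit weights, $\hat\theta$ is an exact empirical Z-estimator.

### 2.2 A Learning Machine for All Distributions

**Definition 2 (Imbalance)** *A score vector of $\theta$ is a vector $\sigma$ with $\sigma_i\in\partial\ell_i(\theta^TX_i)$ for $i=1,\dots,n$. Its imbalance is*
$$b(\sigma)=\sup_{u\in\mathbb R^D}\Big|\frac1n\sum_{i=1}^n\sigma_i\,\mathrm{sign}(u^TX_i)\Big| .$$

For the median, small imbalance is essentially large regression depth. The algorithm never evaluates $b$, and uses only that some score vector has small imbalance.

**Lemma 1 (Uniform Convergence)** *Let $\varphi(a;Z)\in[-2,2]$ be monotone in $a$ for each $Z$. For an iid sample, with probability at least $1-\alpha$,*
$$\sup_\theta\Big|\frac1n\sum_i\varphi(\theta^TX_i;Z_i)-E\varphi(\theta^TX;Z)\Big|\le c\,\nu_n,\qquad \nu_n=\sqrt{\frac{D+\ln(2/\alpha)}n}.$$

Proof: For fixed $(z,y)$, the set $\{\theta:\varphi(\theta^Tx;z)>y\}$ is a halfspace, empty or all of $\mathbb R^D$. Any $k\ge D$ such sets produce at most $(ck/D)^D$ membership patterns. The class is therefore VC-subgraph of dimension at most $cD$. The entropy bound for such classes [19, Sections 2.6 and 2.14] and the bounded differences inequality give the claim. ■

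Our weights depend on the responses through a matrix $S$. The next lemma shows that this dependence costs nothing.

**Lemma 2 (All Normalizations at Once)** *For every positive definite $S$ and every $v\in\mathbb R^D$,*
$$\Big|\frac1n\sum_{X_i\ne0}\sigma_i\frac{v^TX_i}{|X_i|_S}\Big|\le b(\sigma)\,|v|_{S^{-1}} .$$

Proof: Let $U\sim N(0,S)$ and $W=v^TS^{-1}U$. Then $E[W\,\mathrm{sign}(U^Tx)]=\sqrt{2/\pi}\;v^Tx/|x|_S$ for $x\neq0$, while $E|W|=\sqrt{2/\pi}\,|v|_{S^{-1}}$. Multiply the first identity by $\sigma_i$, average over $i$, and apply Definition 2 with $u=U$. ■

Let $p$ be a log-concave density with mean $\mu$ and covariance $\Sigma$. Call $(m,\hat\Sigma)$ an *accurate summary* of $p$ if $|m-\mu|_{\Sigma^{-1}}\le1/20$ and $\Sigma\preceq\hat\Sigma\preceq4\Sigma$. We use three known facts.

- **(F1)** One-dimensional marginals of $p$ are log-concave. If $\xi$ is log-concave with mean 0 and variance 1, then its density is at most 1, $P(\xi\ge0)\ge1/\mathrm e$, and $P(|\xi|>t)\le \mathrm e^{1-t}$ [13].
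- **(F2)** If $p$ is uniform on a convex body $K$, then $|\theta-\mu|_{\Sigma^{-1}}\le\sqrt{D(D+2)}$ for all $\theta\in K$ [11].
- **(F3)** Let $K$ have a separation oracle, contain a ball of radius $r$, and lie in a given ball of radius $R$. Let $p\propto \mathrm e^{-f}$ on $K$, where $f$ is convex, $H$-Lipschitz and can be evaluated. Then $p$ can be sampled within total variation $\alpha$, and an accurate summary found with probability $1-\alpha$, in time polynomial in $D$, $\ln(R/r)$, $\ln(2+RH)$ and $\ln(1/\alpha)$ [9, 13].

**Lemma 3 (Cost of a Wrong Centre)** *Let $(m,\hat\Sigma)$ be an accurate summary of $p$, and put $S=\hat\Sigma+\zeta^2I$. Let $x\ne0$, let $d:\mathbb R\to[0,\infty)$ be convex, and put $\delta=\mathrm{dist}(0,\partial d([m^Tx\pm\zeta|x|]))$. Then*
$$P_{\theta\sim p}\big(d(\theta^Tx)\ge\delta\,|x|_S/40\big)\ge1/4 .$$

Proof: Let $\delta>0$. By symmetry we may assume that all subgradients on the window are at least $\delta$. Put $s=|x|_\Sigma$. By (F1), the event $\theta^Tx\ge\mu^Tx+s/10$ has probability at least $1/\mathrm e-1/10>1/4$. On it, $\theta^Tx\ge m^Tx+s/20$. The subgradient inequality at $m^Tx-\zeta|x|$, where $d\ge0$, gives $d(\theta^Tx)\ge\delta(s/20+\zeta|x|)$. Finally $|x|_S\le2s+\zeta|x|$. ■

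Call a sample *rational* if the $X_i$ are rational and each $\ell_i$ is piecewise linear, given by finitely many rational breakpoints and slopes. Let $N$ be its bit length.

We use two standard properties of systems of inequalities formed from the $X_i$ and the breakpoints [18, Chapters 10 and 13]. There are numbers $R$ and $1/\zeta$ of the form $2^{\mathrm{poly}(N)}$ such that:

- a feasible system has a solution in $[-R+1,R-1]^D$;
- a system is feasible whenever some point violates each constraint on $\theta^TX_i$ by at most $\zeta|X_i|$.

We also take $\zeta$ so small that an interval of length $2\zeta|X_i|$ contains at most one breakpoint of $\ell_i$.

**Definition 3 (Reweighted Z-estimator)** *Given a rational sample and a rational $\beta\in(0,1/2]$, start from $K=[-R,R]^D$.*

1. *Compute a summary $(m,\hat\Sigma)$ of the uniform law on $K$, and put $S=\hat\Sigma+\zeta^2I$. Choose weights with $O(\ln(1/\beta))$ significant bits such that $1-\beta\le w_i|X_i|_S\le1$. Put $w_i=0$ if $X_i=0$.*
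2. *Put $L(\theta)=\frac1n\sum_iw_i\ell_i(\theta^TX_i)$, and compute $M=\min_KL$ by linear programming.*
3. *Choose an integer multiple $t$ of $\beta$ in $[M+9D\beta,\ M+10D\beta]$, and put $K'=K\cap\{L\le t\}$.*
4. *Estimate $\mathrm{vol}\,K'/\mathrm{vol}\,K$ within $0.025$. If the estimate is below $0.925$, replace $K$ by $K'$ and return to step 1.*
5. *Put $J_i=[m^TX_i\pm\zeta|X_i|]$. Let $I_i$ consist of the breakpoint of $\ell_i$ in $J_i$ if there is one, and otherwise be the closed linear piece containing $J_i$. Output any $\hat\theta$ with $\hat\theta^TX_i\in I_i$ for all $i$.*

**Proposition 2 (Recovery of Balanced Scores)** *Suppose that some parameter has a score vector $\sigma$ with $b(\sigma)\le\beta$. With probability at least $1-\alpha$, the estimator of Definition 3 is computed in time polynomial in $N$, the bit length of $\beta$ and $\ln(1/\alpha)$, and*
$$\frac1n\sum_i\mathrm{dist}\big(\sigma_i,\ \partial\ell_i(\hat\theta^TX_i)\big)\le10^4D\beta. \tag{1}$$

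Proof: The parameters having $\sigma$ as a score vector form a polyhedron defined by the $X_i$ and the breakpoints. Choose $\theta_*$ in it with coordinates bounded by $R-1$. Define the nonnegative convex functions
$$d_i(a)=\ell_i(a)-\ell_i(\theta_*^TX_i)-\sigma_i\,(a-\theta_*^TX_i).$$
Assume for now that all summaries and volume estimates are accurate.

*The body keeps a ball.* We show by induction that $K$ contains the ball of radius $\beta\zeta$ about $\theta_*$. By (F2) and $S\succeq\Sigma$, every $\theta\in K$ has $|\theta-\theta_*|_{S^{-1}}\le4D$. Lemma 2 and the accuracy of the weights give $|\frac1n\sum_i\sigma_iw_iv^TX_i|\le2\beta|v|_{S^{-1}}$ for all $v$. Hence
$$\Big|L(\theta)-L(\theta_*)-\frac1n\sum_iw_id_i(\theta^TX_i)\Big|\le8D\beta,\qquad\theta\in K. \tag{2}$$
Since $d_i\ge0$, it follows that $L(\theta_*)\le M+8D\beta$. The function $L$ is $(1/\zeta)$-Lipschitz, so $L\le t$ on the ball, which therefore lies in $K'$.

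*Running time.* Each return to step 1 multiplies the volume by at most $0.95$. There are thus at most $cD\ln(RD/(\beta\zeta))$ rounds. The weights and thresholds are rounded, so all bodies have descriptions of polynomial size. By (F3) and a union bound, all estimates can be made accurate with probability $1-\alpha$ in the stated time.

*The last round.* Put $\delta_i=\mathrm{dist}(\sigma_i,\partial\ell_i(J_i))$, which is zero if $X_i=0$. Since $L(\theta_*)\ge M$, inequality (2) gives
$$\frac1n\sum_iw_id_i(\theta^TX_i)\le18D\beta,\qquad\theta\in K'.$$
By Lemma 3, $w_id_i(\theta^TX_i)\ge\delta_i/80$ on at least a quarter of $K$. At termination $K'$ occupies at least $0.9$ of $K$. Integrating over $K'$ against the uniform law on $K$ yields
$$\frac{0.15}{80}\cdot\frac1n\sum_i\delta_i\le18D\beta .$$

*Rounding.* The point $m$ violates the $i$-th constraint of step 5 by at most $\zeta|X_i|$, so the system is feasible. For $a\in I_i$ we have $\partial\ell_i(a)\supseteq\partial\ell_i(J_i)$. The $i$-th term in (1) is therefore at most $\delta_i$. ■

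The main result follows.

**Theorem 1 (Distribution-Free Learning in Polynomial Time)** *There is a randomized algorithm which takes a rational iid sample and rational numbers $\eta\ge0$ and $\alpha\in(0,1)$, runs in time polynomial in the bit length of this input, and has the following property. If $e(\theta_*)\le\eta$ for some $\theta_*\in\mathbb R^D$, then with probability at least $1-\alpha$,*
$$e(\hat\theta)\le c\,D\Big(\eta+\sqrt{\frac{D+\ln(2/\alpha)}n}\Big).$$
*In particular, if a conditional $\tau$-quantile of $V$ is linear in $X$, then $cD^2(D+\ln(2/\alpha))/\epsilon^2$ observations suffice for $e(\hat\theta)\le\epsilon$.*

Proof: Let $\sigma(Z)$ be a convex combination of the endpoints of $\partial\ell(\theta_*^TX;Z)$. Choose the coefficient, as a function of $X$, so that $E[\sigma\mid X]$ is the point of $\partial\mathcal R(\theta_*^TX\mid X)$ nearest to zero. Then $E|E[\sigma\mid X]|\le\eta$.

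Lemma 1, applied to $\sigma(Z)\,\mathrm{sign}(a)$, shows that the vector $(\sigma(Z_i))_i$ has imbalance at most $\eta+c\nu_n$. Run Definition 3 with a rational $\beta$ between this number and its double, stopping at the time bound of Proposition 2. If $\beta>1/2$ there is nothing to prove, since $e\le1$.

The function $a\mapsto\mathrm{dist}(\sigma(Z),\partial\ell(a;Z))$ is a sum of two bounded monotone functions. Lemma 1 and (1) therefore give, for a new observation $Z$,
$$E\,\mathrm{dist}\big(\sigma(Z),\partial\ell(\hat\theta^TX;Z)\big)\le10^4D\beta+c\nu_n .$$
By Jensen's inequality given $X$, the left side is at least $e(\hat\theta)-\eta$. Dividing $\alpha$ among the four events used changes only $c$. ■

The sample size does not depend on the bit length, and atoms in the law of $(X,V)$ are allowed.

### 2.3 One Pass at Nearly the Minimax Rate

Now let the observations arrive sequentially. The covariate $X_t$ may depend arbitrarily on the past. Let $\mathcal R_t$ be the conditional risk of $Z_t$ given $X_t$, the past and the learner's previous random choices. Fix $0<\zeta\le\rho$, and put
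$$\Lambda=\ln(2n\rho/\zeta),\qquad\lambda=\sqrt{D\Lambda/n}.$$
We assume $\lambda\le1/2$, since Theorems 2 and 4 are otherwise trivial. In this setting we count arithmetic operations and evaluations of the losses.

**Definition 4 (Sequential Estimator)** *In round $t$, let $p_t$ be the density on $\{|\theta|\le2\rho\}$ proportional to*
$$\exp\Big(-\lambda\sum_{j<t}w_j\ell_j(\theta^TX_j)\Big).$$
*Compute a summary $(m_t,\hat\Sigma_t)$ with $\hat\Sigma_t\succeq0$, and announce $m_t$. Put $S_t=\hat\Sigma_t+\zeta^2I$. On seeing $X_t$, set $w_t=1/|X_t|_{S_t}$, or $w_t=0$ if $X_t=0$.*

Call a round *good* if its Monte Carlo estimates have the required accuracy. By (F3), at a cost polynomial in $n$, $D$ and $\Lambda$, each round is bad with probability at most $\zeta/(n^3\rho)$. Let $\Sigma_t$ be the covariance of $p_t$, and write $p_t(f)=\int f\,dp_t$.

**Lemma 4 (Total Gain)** *Let $|\theta_*|\le\rho$. Use in Definition 4 any nonnegative weights such that $w_t|X_t|\le n/\zeta$ always and $w_t|X_t|_{\Sigma_t}\le1$ in good rounds. Then*
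$$E\sum_{t=1}^n\Gamma_t\le c\sqrt{nD\Lambda},\qquad\text{where}\quad\Gamma_t=w_t\int\big(\mathcal R_t(\theta^TX_t)-\mathcal R_t(\theta_*^TX_t)\big)\,dp_t(\theta),$$
*provided $w_t$ is chosen before the response of round $t$ is seen. Bad rounds contribute at most $c$ to $E\sum_t|\Gamma_t|$.*

Proof: Put $f_t(\theta)=w_t(\ell_t(\theta^TX_t)-\ell_t(\theta_*^TX_t))$, so that $E\,p_t(f_t)=E\,\Gamma_t$. Both $|f_t|$ and $|\Gamma_t|$ are at most $3n\rho/\zeta$, which proves the last assertion.

Let $W_t=p_1(\exp(-\lambda\sum_{j<t}f_j))$. In a good round, $|f_t-p_t(f_t)|\le|\xi|+1$, where $\xi$ is the standardized marginal $\theta^TX_t$. The tail bound in (F1) and $\lambda\le1/2$ give
$$\ln(W_{t+1}/W_t)=\ln p_t(\mathrm e^{-\lambda f_t})\le-\lambda p_t(f_t)+c\lambda^2 .$$
In a bad round the same holds with the additional term $6\lambda n\rho/\zeta$.

On the ball of radius $\zeta/n^2$ about $\theta_*$ we have $\sum_tf_t\le1$. This ball has $p_1$-mass at least $\mathrm e^{-2D\Lambda}$, so $\ln W_{n+1}\ge-2D\Lambda-1$. Summing over $t$ and taking expectations,
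$$E\sum_t\Gamma_t\le(2D\Lambda+1)/\lambda+c\lambda n+c\le c\sqrt{nD\Lambda}.\qquad■$$

**Theorem 2 (Nearly Minimax Rate)** *Suppose that $|\theta_*|\le\rho$ and that $\theta_*^TX_t$ minimizes $\mathcal R_t$ in every round. Then the estimator of Definition 4 satisfies*
$$E\sum_{t=1}^n\mathrm{dist}\Big(0,\ \partial\mathcal R_t\big([m_t^TX_t\pm\zeta|X_t|]\big)\Big)\le c\sqrt{nD\Lambda}.$$
*For iid data and $\hat\theta=m_T$, with $T$ uniform on $\{1,\dots,n\}$, this gives $E\,e_\zeta(\hat\theta)\le c\sqrt{D\Lambda/n}$.*

Proof: Rounds with $X_t=0$ contribute nothing. In any other good round, Lemma 3 with $d=\mathcal R_t-\mathcal R_t(\theta_*^TX_t)$ bounds the $t$-th term by $160\,\Gamma_t$. Every term is at most one, so Lemma 4 concludes the proof. ■

**Corollary 1 (Regularity Enters Logarithmically)** *In the iid linear quantile model, let $|\theta_*|\le\rho$. Let the conditional density of $V$ be at most $h(X)$, with $E[h(X)|X|]\le H$. Then the choice $\zeta=\min(\rho,1/(nH))$ gives*
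$$E\,e(\hat\theta)\le c\sqrt{\frac{D\ln(2n(1+\rho H))}n}.$$

Proof: The density bound gives $e\le e_\zeta+H\zeta$. ■

**Proposition 3 (Lower Bound)** *Let $\tau=1/2$, $n\ge D$, $\rho\ge\sqrt D$ and $\zeta\le1/2$. Every estimator has $E\,e_\zeta(\hat\theta)\ge c^{-1}\sqrt{D/n}$ for some iid linear median model with $|\theta_*|\le\rho$.*

Proof: Let $X$ be uniform on the coordinate vectors, and let $\theta_*\in\{-1,1\}^D$. At the $j$-th vector let $V=\theta_{*j}$ with probability $1/2+\delta$, and $V=-\theta_{*j}$ otherwise. Each coordinate with $\hat\theta_j\theta_{*j}\le0$ contributes at least $\delta/D$ to $e_\zeta$. For $\delta\le1/4$, changing one sign gives sample laws at Kullback–Leibler divergence at most $cn\delta^2/D$. Apply Assouad's lemma with $\delta$ a small multiple of $\sqrt{D/n}$. ■

## 3 CENSORED REGRESSION

Let $C$ be a censoring time, and put $Y=\min(V,C)$ and $\Delta=I(V>C)$. We first take the setting of [15]: $C$ is independent of $(X,V)$, its law is unknown, and only $(X,Y,\Delta)$ is observed.

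The linear program proposed there is not consistent in general. Take $X=1$, $V$ uniform on $[0,1]$ and $C$ uniform on $\{1/4,2\}$. Its population objective is minimized at $1/4$, or at $3/8$ if the inequality for censored points is reversed, whereas the median is $1/2$.

We use inverse probability weights as in [1], under a follow-up condition similar to that of [20]. Put $G(v)=P(C\ge v)$.

**Theorem 3 (Unknown Independent Censoring)** *Let $C$ be independent of $(X,V)$, and let $\theta_*^TX$ be a conditional $\tau$-quantile of $V$. Suppose that, for a known $g\in(0,1-\tau)$, the smallest conditional $(\tau+g)$-quantile $Q(X)$ satisfies $G(Q(X))\ge g$ almost surely. Let the data, $\tau$ and $g$ be rational. Then a polynomial-time algorithm computes from $2n$ iid observations an estimate such that, with probability at least $1-\alpha$,*
$$e(\hat\theta)\le\frac{cD}{g^2}\cdot\frac{\sqrt D+\ln(2n)\sqrt{\ln(2/\alpha)}}{\sqrt n}.$$
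*Here $e$ is the score error for the quantile loss of the latent response $V$.*

Proof: For a function $G'$ with values in $[0,1]$, define the convex 1-Lipschitz loss
$$\ell^{G'}(a;Z)=g\Big(\frac{(1-\Delta)(a-Y)_+}{\max(G'(Y),g)}-\tau a\Big),$$
and let $e^{G'}$ be its score error.

*Known censoring law.* Since $P(\Delta=0\mid X,V)=G(V)$, the right derivative of the conditional risk of $\ell^G$ is $g(\tilde F(a)-\tau)$, where
$$\tilde F(a)=\int_{(-\infty,a]}\min(1,G(v)/g)\,dF(v).$$
For $a\le Q(X)$ we have $\tilde F(a)=F(a)$. For $a>Q(X)$ we have $\tilde F(a-)\ge\tau+g$. Since $\theta_*^TX\le Q(X)$, it follows that
$$e^G(\theta_*)=0,\qquad e(\theta)\le e^G(\theta)/g^2\quad\text{for all }\theta. \tag{3}$$

*Estimated censoring law.* Let $\hat G$ be the left-continuous Kaplan–Meier estimate of $G$ from the first $n$ observations, with $V$ placed before $C$ in a tie. The inequality of Bitouzé, Laurent and Massart [3], with the roles of lifetime and censoring time exchanged, gives
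$$P\Big(\sqrt n\,\sup_vP(V\ge v)\,|\hat G(v)-G(v)|>x\Big)\le2.5\,\mathrm e^{-2x^2+cx}.$$
The convention for ties is immaterial here, as an increasing relabelling of the line can split each common atom in two.

Thus, with probability $1-\alpha/2$, the supremum is at most $\epsilon_0=c\sqrt{\ln(2/\alpha)/n}$. The function $v\mapsto P(V\ge v)$, evaluated at an independent copy of $V$, is stochastically at least uniform. Therefore
$$E|\hat G(V)-G(V)|\le\int_0^1\min(1,\epsilon_0/u)\,du\le c\,\epsilon_0\ln(2n)=:\eta .$$

The slopes of $\ell^{\hat G}$ and $\ell^G$ differ, uniformly in $a$, by at most $(1-\Delta)|\hat G(V)-G(V)|/\max(G(V),g)$. This quantity has expectation at most $\eta$, so $|e^{\hat G}-e^G|\le\eta$ everywhere. Apply Theorem 1 with the loss $\ell^{\hat G}$ to the remaining observations, and then use (3). ■

We next drop both independence and the follow-up condition, and take Powell's setting [16]. The time $C_t$ is revealed with $X_t$, and both may depend arbitrarily on the past. The only assumption is that $\theta_*^TX_t$ is a $\tau$-quantile of $V_t$ given $(X_t,C_t)$ and the past, with $|\theta_*|\le\rho$.

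Let $F^Y_t$ be the conditional distribution function of $Y_t$, and put $\zeta_t=\zeta|X_t|$. The learner either abstains or predicts a value $\hat y_t$. A prediction has the error
$$\epsilon_t=\mathrm{dist}\Big(\tau,\ \big[F^Y_t((\hat y_t-\zeta_t)-),\ F^Y_t(\hat y_t+\zeta_t)\big]\Big).$$

**Theorem 4 (Observed Censoring Times)** *In this setting there is a learner, polynomial in $n$, $D$ and $\Lambda$, whose set $\mathcal A$ of abstentions satisfies*
$$E\sum_{t\notin\mathcal A}\epsilon_t\le c\sqrt{nD\Lambda},\qquad(1-\tau)\,E|\mathcal A|\le E\sum_{t\in\mathcal A}\Delta_t+c\sqrt{nD\Lambda}.$$

For the median, the expected number of abstentions is thus at most twice the expected number of censored observations, plus $c\sqrt{nD\Lambda}$.

Proof: Use Definition 4 with the loss $\ell_t(a)=(1-\Delta_t)(a-Y_t)_+-\tau a$ and the weights specified below. If $X_t=0$, predict $\min(0,C_t)$, which has no error, and use weight zero.

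Fix any other round and omit its index. Write $a=\theta^TX$ with $\theta\sim p$, and put $a_*=\theta_*^TX$, $s=|X|_\Sigma$ and $h=p((a-C)_+)$. The right derivative of $\mathcal R$ is $F(a\wedge C)-\tau$. Therefore
$$\mathcal R(a)=\mathcal R(a\wedge C)+(F(C)-\tau)(a-C)_+,\qquad\mathcal R(a\wedge C)\ge\mathcal R(a_*). \tag{4}$$
The inequality holds because $a_*$ minimizes $\mathcal R$ if $a_*\le C$, while $\mathcal R$ is nonincreasing if $a_*>C$.

*The learner.* By sampling, compute $\hat h$ with $|\hat h-h|\le s/(40n)$. We include this accuracy in the definition of a good round.

- If $\hat h\ge\max(|X|_{\hat\Sigma}/40,\ \zeta_t/n)$, abstain and put $w=u_t/(40\hat h)$.
- Otherwise predict $\hat y=\min(m^TX,C)$ and put $w=1/|X|_S$.

Here $u_1=0$, and $u_{t+1}$ is the projection of $u_t+\chi_t/\sqrt n$ onto $[0,1]$, where $\chi_t=I(t\in\mathcal A)(1-\Delta_t-\tau)$. These weights satisfy the conditions of Lemma 4. We bound the gain $\Gamma$ from below in good rounds.

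*Abstentions.* Here $|h/\hat h-1|\le1/n$, so (4) gives
$$\Gamma\ge wh\,(F(C)-\tau)\ge u_t(F(C)-\tau)/40-1/n .$$
Note that $F(C)-\tau$ is the conditional expectation of $\chi_t$.

*Predictions with $a_*\le C$.* Put $d=\mathcal R-\mathcal R(a_*)\ge0$. Then $\Gamma=w\,p(d)$.

*Predictions with $a_*>C$.* Put $\gamma=\tau-F(C)\in[0,1]$ and $d(a)=\mathcal R(a\wedge C)-\mathcal R(C)$. This function is convex, and $d(a)\ge\gamma(C-a)_+$. Since the learner predicts, $h\le s/12+\zeta_t/n$. The density bound in (F1) gives $p(|a-C|)\ge s/4$, whence
$$p((C-a)_+)\ge s/4-h\ge2h-3\zeta_t/n .$$
Using (4), $\mathcal R(a_*)\le\mathcal R(C)$ and $w\zeta_t\le1$, we obtain
$$\Gamma\ge w\,(p(d)-\gamma h)\ge w\,p(d)/2-2/n .$$

In both prediction cases $\epsilon_t\le\mathrm{dist}(0,\partial d([m^TX\pm\zeta_t]))$. Indeed, $F^Y$ equals $F$ below $C$ and equals one from $C$ on. Under-coverage therefore forces $m^TX+\zeta_t<C$, and its size is $\tau-F(m^TX+\zeta_t)$, which is minus the right derivative of $d$ at $m^TX+\zeta_t$. Over-coverage is possible only when $a_*\le C$, and its size is at most the left derivative of $d$ at $m^TX-\zeta_t$. Lemma 3 now gives $\Gamma\ge\epsilon_t/320-2/n$.

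*Summation.* The regret bound for projected gradient steps [21] gives $\sum_tu_t\chi_t\ge(\sum_t\chi_t)_+-\sqrt n$. Lemma 4 then yields
$$\frac1{320}\,E\sum_{t\notin\mathcal A}\epsilon_t+\frac1{40}\,E\Big(\sum_t\chi_t\Big)_+\le c\sqrt{nD\Lambda}.$$
Since $\sum_t\chi_t=(1-\tau)|\mathcal A|-\sum_{t\in\mathcal A}\Delta_t$, both claims follow. ■

## 4 CONCLUSION

Linearity of a conditional quantile is by itself enough for learning it in polynomial time, when error is measured by the conditional risk score. Least absolute deviations with covariate weights cannot achieve this, whereas weights adapted to the current uncertainty can. The same weights handle censored responses under the conditions of Theorems 3 and 4.

One gap remains. The bound of Theorem 1 is a factor $D$ above the minimax rate, and Theorem 2 removes that factor only at the price of a logarithm in the norm bound and the tolerance. We do not know whether a polynomial-time method can avoid both. The algorithms rely on log-concave sampling, and their running times have not been optimized.
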